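# Off-policy Estimation in Networks up to a Tipping Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the effect of a treatment spreads through a network, an outcome can depend on assignments arbitrarily far away, and this reach grows with the share of units treated. We determine how accurately one Bernoulli experiment, run below a tipping point, can estimate the expected average outcome at other treatment probabilities. The network has bounded degree, and outcomes have an unobserved expansion over connected sets that decays exponentially in the size of the set. Suppose the decay rate at treatment probability $t$ is $\rho\,\mathrm{KL}(q_*\|t)$, so that it vanishes at a tipping point $q_*$, and let $\kappa=\pi/(2\arctan\sqrt\rho)$. On locally branching networks, the minimax error at distance $d$ below $q_*$ is polynomial in $n$ with exponent $d^{\kappa+o(1)}$. At $q_*$ it is $(\log n)^{-\beta/\kappa+o(1)}$, where $\beta$ is the Hölder exponent of the policy curve. For a small constant decay rate, we find the leading behavior of the minimax exponent in terms of the Fisher–Rao distance between the two policies. For cascades on a hidden subnetwork, we obtain a complete phase diagram: the exponent is $d^{2+o(1)}$ below the tipping point, the error is $(\log n)^{-1/2+o(1)}$ at it, and uniformly consistent estimation is impossible above it. The lower bounds hold for all estimators, and explicit signed Fourier weights attain the upper bounds.

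## 1. Introduction

A pilot experiment treats each unit with a small probability $p$, and the analyst wants the expected average outcome (EAO) under a larger probability $q$. If treated units pass information or behavior to their contacts, the two policies can produce very different dynamics. Cascades that die out quickly in the pilot grow as more units are treated, and their mean size may diverge at a tipping point. How far toward that point can the pilot be extrapolated, and at what cost?

Loomba and Eckles [1] formulate off-policy estimation in the Fourier basis of the design. They derive the minimum-variance weight for a given Fourier subspace, and show that truncating at interaction order $d$ estimates the degree-$d$ Taylor polynomial of the policy curve. Related low-order estimators appear in [2, 3]. Contagion, however, generates interactions of every order and range, and the Taylor series at the design need not be useful at the target. Work on interference of unbounded range assumes decay with distance [4–6]. Its optimal rates use growing clusters, and the guarantee in [6] under unit-level randomization assumes linear outcomes. Recent minimax theories [7, 8] concern contrasts between specified exposures. None of these results gives the limits of extrapolation under contagion.

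We control the *number of units* in the connected set through which an effect travels, and we never observe that set. This makes the policy curve bounded on a region of the complex plane, whose width at each policy reflects how quickly cascades die out there. A tipping point is a corner of the region. We show that the shape of the region determines the minimax error.

There are four contributions. First, we modify the weights of [1] so that they continue the policy curve along this region (Theorem 3.2). Second, and mainly, we find the exact critical exponents of the minimax error near and at a tipping point (Theorem 4.1). Third, for a small constant decay rate, we show that the minimax exponent is governed by the Fisher–Rao distance between the policies, with a sharp constant (Theorem 4.2). Finally, we derive the phase diagram for cascades on a hidden network (Theorem 5.1). The main technical step is in the lower bounds. We realize the extremal analytic functions as potential outcomes on a sparse network, in such a way that all observed outcomes vanish with high probability.

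Several ingredients come from other fields. Exponential tails imply analyticity in percolation [9], and Nacu and Peres [10] prove an equivalence of this kind for Bernoulli factories, which inspired our lower bounds. Composing a Taylor series with a map from the disc is the basis of Barvinok's interpolation method [11], and restricting it to connected sets is due to Patel and Regts [12]. The stability of analytic continuation is studied in [13, 14], including its exponential loss along a channel [14]. Related extrapolation arguments give minimax rates for population recovery [15] and for covariates without overlap [16].

Secs. 2 and 3 give the model and the estimator, Sec. 4 the minimax theorems, and Sec. 5 the application to cascades. Appendix A contains the proofs, and Appendix B establishes a subsampling bound used in them.

## 2. Setup and cluster expansions

There are $n$ units on a known undirected network $G$ with maximum degree at most $\Delta$, where $\Delta\ge3$ is fixed. Unit $i$ has a fixed potential-outcome function $y_i:\{0,1\}^n\to[-1,1]$. Under policy $t\in[0,1]$, treatments are independent $\mathrm{Bernoulli}(t)$ variables, with law $\mathbb P_t$ and expectation $\mathbb E_t$. We observe one assignment $Z\sim\mathbb P_p$, with $p\in(0,1)$, and the outcomes $Y_i\triangleq y_i(Z)$. The EAO policy curve is
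$$
\mu(t)\triangleq\frac1n\sum_{i=1}^n\mathbb E_t[y_i(Z)].
$$
It is a polynomial, so it is also defined at complex arguments.

Let $\mathcal C_i$ be the family of connected sets of units that contain $i$. A *cluster expansion* of a function $f$ at $i$ is a representation $f=\sum_{T\in\mathcal C_i}f_T$ in which $f_T$ depends only on the treatments in $T$. For a decay rate $c>0$, define the seminorm
$$
\|f\|_{i,t,c}\triangleq\inf\sum_{T\in\mathcal C_i}e^{c|T|}\,\mathbb E_t|f_T|,
$$
where the infimum is over cluster expansions. Allowing complex $f_T$ does not change its value for real $f$, since we may take real parts.

Let $I$ be a relatively open interval of $[0,1]$ containing $p$, let $c:I\to(0,\infty)$ be continuous, and let $M>0$. Our model class is
$$
\mathcal Y(I,c,M)\triangleq\Big\{y:\ |y_i|\le1\text{ for all }i,\ \ \frac1n\sum_{i=1}^n\|y_i\|_{i,t,c(t)}\le M\text{ for all }t\in I\Big\}.
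$$

The leading example is an outcome determined by an *exploration*. An exploration starts at $i$ and reveals treatments one at a time, always at a neighbor of a revealed unit. Its choices, its stopping time and the resulting value $y_i$ may be arbitrary unit-specific functions of the treatments revealed so far. Let $T_i$ be the revealed set. Then $y_i\mathbf 1\{T_i=T\}$ depends only on the treatments in $T$, and therefore
$$
\|y_i\|_{i,t,c}\le\mathbb E_t\big[e^{c|T_i|}\big].\tag{1}
$$
Thus $c(t)$ is the tail rate of the cascade size under policy $t$. The analyst knows neither the exploration rules nor the sets $T_i$.

For a given class and sequence of networks, define the minimax error and its exponents:
$$
R_n(q)\triangleq\inf_{\widehat\mu}\sup_y\Big(\mathbb E_p\big[(\widehat\mu-\mu(q))^2\big]\Big)^{1/2},
$$
$$
\alpha^-(q)\triangleq\liminf_{n\to\infty}\frac{-\log R_n(q)}{\log n},\qquad
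\alpha^+(q)\triangleq\limsup_{n\to\infty}\frac{-\log R_n(q)}{\log n}.
$$
The infimum is over all functions of $(Z,Y)$, which may use $G$ and the parameters of the class. A statement about $\alpha^\pm$ applies to both exponents.

Our upper bounds on the error hold on every network of degree at most $\Delta$. For lower bounds, call a sequence of networks *branching* if, for large $n$, at least half of the units are roots of a complete binary tree of depth $\lceil\sqrt{\log n}\,\rceil$ contained in $G$. These trees may overlap. Regular networks of degree at least three and logarithmic girth are branching, as are random regular networks of such degree with high probability.

Decay with distance alone would not support polynomial rates on these networks. Let $\bar z_i$ be the treated fraction among $2^D\asymp\log n$ descendants of $i$ at depth $D$, and take $y_i=2^{-D}\mathbf 1\{\bar z_i>(p+q)/2\}$ with $q>p$. Influence then decays geometrically with distance, and $\mu(q)$ is of order $1/\log n$. Yet if $2^D/\log n$ is large enough, every observed outcome is zero with high probability.

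## 3. Conformal transport across treatment policies

To a complex number $\zeta$, associate the real policy $u(\zeta)\triangleq|\zeta|/(|\zeta|+|1-\zeta|)$. Define the open set
$$
\mathcal D\triangleq\Big\{\zeta\in\mathbb C:\ u(\zeta)\in I,\ \ \log\big(|\zeta|+|1-\zeta|\big)<\min\{c(u(\zeta)),1\}\Big\},
$$
which contains $I$.

**Proposition 3.1 (Region of boundedness).** *If $y\in\mathcal Y(I,c,M)$, then $|\mu(\zeta)|\le M$ for every $\zeta\in\mathcal D$.*

**Interpretation.** Near an interior policy $t$ where $c(t)$ is small, the half-width of $\mathcal D$ is approximately $\sqrt{2c(t)\,t(1-t)}$. The region narrows as cascades grow, but it does not depend on $n$.

We now construct the weights. Write the Fourier characters of the design in the normalization
$$
\psi_V(z)\triangleq\prod_{j\in V}\frac{z_j-p}{p(1-p)},\qquad V\subseteq[n].
$$
For an integer $K$, let $\mathcal S_i$ consist of all subsets of the sets $T\in\mathcal C_i$ with $|T|\le K$. Let $g$ be a holomorphic map from the unit disc into $\mathcal D$, with real Taylor coefficients and $g(0)=p$. For an integer $m$, let $A_l$ be the Taylor polynomial of $(g-p)^l$ at zero, truncated after degree $m-1$. For a target $q=g(w)$ with $w\in(-1,1)$, our estimator is
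$$
\widehat\mu_w\triangleq\frac1n\sum_{i=1}^nY_i\sum_{V\in\mathcal S_i}A_{|V|}(w)\,\psi_V(Z).\tag{2}
$$
If $g$ is affine, then $A_l(w)=(q-p)^l$ for $l<m$, and (2) uses a degree-truncated spectral weight from [1]. A nonlinear $g$ lets the weight reach targets outside the largest disc around $p$ in $\mathcal D$.

Put $c_0\triangleq\min\{c(p),1\}$ and $p_0\triangleq\min\{p,1-p\}$, and choose
$$
\gamma\triangleq\frac{c_0}{8\log\Delta},\qquad
\alpha_0\triangleq\frac{\gamma^2}{2\log(6/(p_0c_0))},\qquad
K\triangleq\Big\lceil\frac{\gamma\log n}{4\log\Delta}\Big\rceil,\qquad
m\triangleq\lceil\alpha_0\log n\rceil.
$$
With these choices, (2) has polynomially many terms.

**Theorem 3.2 (Conformal transport).** *There is a constant $C=C(p,c_0,\Delta,M)$ such that, for every $n\ge2$, every network of degree at most $\Delta$ and every $y\in\mathcal Y(I,c,M)$,*
$$
\mathbb E_p\Big[\sup_{-1<w<1}n^{2\alpha_0(1-|w|)}\big(\widehat\mu_w-\mu(g(w))\big)^2\Big]\le C^2\log^2n.
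$$

**Interpretation.** Any $q\in I$ can be reached by letting $g$ be the Riemann map onto a thin rectangle around the segment from $p$ to $q$. Hence $\alpha^-(q)>0$ throughout $I$. The factor $1-|w|$ measures how hard it is to reach $q$ within $\mathcal D$. Since the supremum is inside the expectation, Markov's inequality also gives a simultaneous confidence band for the policy curve.

## 4. Minimax rates below and at a tipping point

Let $\mathrm{KL}(q\|t)$ be the Kullback–Leibler divergence between $\mathrm{Bernoulli}(q)$ and $\mathrm{Bernoulli}(t)$. Fix $0<t_0<p<q_*<1$, $\rho\in(0,1)$ and $\beta\in(0,1]$. The *critical class* consists of those $y\in\mathcal Y(I,c,M)$, with
$$
I=(t_0,q_*),\qquad c(t)=\rho\,\mathrm{KL}(q_*\|t),
$$
that also satisfy
$$
|\mu(q_*)-\mu(t)|\le M(q_*-t)^\beta\qquad\text{for all }t\in I.\tag{3}
$$
The decay rate vanishes quadratically at $q_*$, as it does for branching processes. The parameter $\rho$ compares it with the rate at which a fixed set of units becomes unlikely to have treated fraction $q_*$. Sec. 5 verifies both conditions for a cascade model.

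**Theorem 4.1 (Critical exponents).** *Define*
$$
\kappa\triangleq\frac{\pi}{2\arctan\sqrt\rho}.
$$
*For the critical class, on every branching sequence of networks of degree at most $\Delta$,*
$$
\alpha^\pm(q_*-d)=d^{\,\kappa+o(1)}\quad\text{as }d\downarrow0,
\qquad
R_n(q_*)=(\log n)^{-\beta/\kappa+o(1)}\quad\text{as }n\to\infty.
$$
*The upper bounds on the error hold without the branching condition and are attained by estimators of the form (2).*

**Interpretation.** The region $\mathcal D$ ends at $q_*$ in a corner of half-angle $\arctan\sqrt\rho$, and this angle sets both exponents. Roughly, a population of size $n$ reveals the policy curve up to distance $(\log n)^{-1/\kappa}$ from the tipping point, and only (3) constrains the remainder. The EAO at $q_*$ is therefore consistently estimable, although no moment of the cascade size is assumed there. The exponents depend neither on the degree nor on the design $p$.

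The next result concerns long cascades without a tipping point.

**Theorem 4.2 (Fisher–Rao law).** *Fix $I$, $M$ and $q\in I\setminus\{p\}$, and consider $\mathcal Y(I,c,M)$ with constant $c$. On every branching sequence of networks of degree at most $\Delta$,*
$$
\lim_{c\downarrow0}\ \sqrt c\,\log\frac1{\alpha^\pm(q)}=\frac{\pi}{\sqrt2}\,\big|\arcsin\sqrt q-\arcsin\sqrt p\,\big|.
$$
*The upper bound on the error holds without the branching condition and is attained by (2).*

**Interpretation.** The Fisher–Rao distance between the policies is $L=2|\arcsin\sqrt q-\arcsin\sqrt p|$. Each step of Fisher–Rao length $\sqrt c$ multiplies the *exponent* of $n$ by about $e^{-\pi/(2\sqrt2)}$. This also gives a leading-order answer, among homogeneous Bernoulli designs, to the question in [1] of designing for an interval of targets: the best design is the interval's midpoint on the $\arcsin\sqrt t$ scale.

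The endpoints $q=0$ and $q=1$ are allowed when $I=[0,1]$. For the global average treatment effect $\mu(1)-\mu(0)$ at $p=1/2$, the minimax exponent is $\exp\{-(\pi^2/(4\sqrt2)+o(1))/\sqrt c\}$. The lower bound carries over because the outcomes constructed for $q=1$ have $\mu(0)=0$.

## 5. Cascades on a hidden network

Suppose effects travel only along an unknown subnetwork $H\subseteq G$ with maximum degree at most $b+1$, where $b\ge2$ is a known integer, and only treated units relay them. Let $T_i(z)$ consist of $i$ and all units reachable from $i$ by a path in $H$ whose units, except possibly the last, are treated. The outcome $y_i(z)\in[-1,1]$ is an arbitrary unit-specific function of $T_i(z)$ and the treatments in it. For example, it may indicate whether $i$ is connected through treated units to someone who holds a piece of information.

The *relay class* contains all such outcomes, over all $H$. Its tipping point is $q_*=1/b$. The observed network may be much denser than $H$, so its own treated clusters may already be giant at the design.

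**Theorem 5.1 (Phase diagram).** *Let $p<q_*=1/b$. Suppose $G$ has degree at most $\Delta$ and contains a spanning $(b+1)$-regular subnetwork whose girth is at least a positive constant times $\log n$. For the relay class:*

1. *If $0<q<q_*$, then $\alpha^-(q)>0$. Moreover, $\alpha^\pm(q_*-d)=d^{\,2+o(1)}$ as $d\downarrow0$.*
2. *At the tipping point, $R_n(q_*)=(\log n)^{-1/2+o(1)}$.*
3. *If $q>q_*$, then $\liminf_nR_n(q)>0$.*

*The upper bounds on the error hold for every $G$ of degree at most $\Delta$. The lower bounds hold even if $H$ is revealed to the analyst.*

**Interpretation.** The experiment contains no cascade larger than a multiple of $\log n$. At the tipping point, a fraction of order $(\log n)^{-1/2}$ of the units can have larger cascades, and their outcomes cannot be learned. The theorem shows that essentially everything else can be. Revealing the transmission network, and with it every realized cascade, would improve neither critical exponent.

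## 6. Discussion

The identity between Fourier levels and derivatives of the policy curve [1] reduces off-policy estimation under contagion to analytic continuation. Our lower bounds show that, at the level of the exponents above, this reduction loses nothing. No use of the unit-level data can do better than continuing the curve through $\mathcal D$.

The results have several limitations. They are asymptotic, and we have not optimized the small constant $\alpha_0$. The estimator needs a lower bound on the decay rate, and hence on the tipping point. We treat bounded degrees and homogeneous policies, and we do not determine the exact exponent for a fixed target and a fixed decay rate. Finally, the lower bounds in Sec. 4 use signed cluster expansions that vary with the policy, as the class permits. Theorem 5.1 shows that actual cascades attain the limiting exponents as $\rho,\beta\uparrow1$. Whether outcomes determined by explorations attain them for $\rho<1$ remains open.

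## Appendix A. Proofs

Throughout, $C$ denotes a positive constant that may change from line to line, and $\mathrm i$ is the imaginary unit.

### Proof of Proposition 3.1

Take cluster expansions $y_i=\sum_Tf_{i,T}$. The contribution of $f_{i,T}$ to $n\mu(\zeta)$ is
$$
\sum_{z\in\{0,1\}^T}f_{i,T}(z)\prod_{j\in T}\zeta^{z_j}(1-\zeta)^{1-z_j}.
$$
Its modulus is at most $(|\zeta|+|1-\zeta|)^{|T|}\,\mathbb E_{u(\zeta)}|f_{i,T}|$. Sum over $i$ and $T$, use $|\zeta|+|1-\zeta|\le e^{c(u(\zeta))}$, and take the infimum over expansions. ∎

### Proof of Theorem 3.2

The likelihood ratio of $\mathbb P_t$ to $\mathbb P_p$ is $\prod_j(1+(t-p)\psi_{\{j\}})$. Hence $\mu(\zeta)=\sum_l\theta_l(\zeta-p)^l$, where
$$
\theta_l=\frac1n\sum_i\sum_{|V|=l}\mathbb E_p[Y_i\psi_V].
$$
Define
$$
W_{i,l}\triangleq\sum_{V\in\mathcal S_i,\,|V|=l}\psi_V,\qquad
\widehat\theta_l\triangleq\frac1n\sum_iY_iW_{i,l},\qquad
\mathcal E\triangleq\sum_lr^l|\widehat\theta_l-\theta_l|,
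$$
with $r\triangleq p_0c_0/2$. We first show that
$$
(\mathbb E_p\mathcal E^2)^{1/2}\le Cn^{-\gamma^2}.\tag{4}
$$

*Bias.* We have $\mathbb E_p[f_{i,T}\psi_V]=0$ unless $V\subseteq T$. For $V\notin\mathcal S_i$, this forces $|T|>K$. Also $r^{|V|}|\psi_V|\le(c_0/2)^{|V|}$, and these bounds sum over $V\subseteq T$ to at most $e^{c_0|T|/2}$. Optimizing over expansions gives
$$
\sum_lr^l|\mathbb E_p\widehat\theta_l-\theta_l|\le Me^{-c_0K/2}\le Mn^{-\gamma^2}.
$$

*Size of the weights.* A set in $\mathcal C_i$ of size $k$ is the range of a walk of length $2(k-1)$ from $i$. So at most $\Delta^{2K}$ such sets have size at most $K$. With $\omega_l\triangleq\max_i\|W_{i,l}\|_\infty$,
$$
\sum_lr^l\omega_l\le\Delta^{2K}\sum_l\binom Kl(c_0/2)^l\le\Delta^{3K}\le Cn^{3\gamma/4}.
$$

*Variance.* Let $R\triangleq\lceil\log n/(4\log\Delta)\rceil\ge K$. Let $\widetilde Y_i$ be the conditional mean of $Y_i$ given the treatments within distance $R$ of $i$. This conditioning leaves the terms with $|T|\le R$ unchanged. Since $|Y_i-\widetilde Y_i|\le2$,
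$$
\frac1n\sum_i\mathbb E_p(Y_i-\widetilde Y_i)^2\le\frac2n\sum_i\mathbb E_p|Y_i-\widetilde Y_i|\le4Me^{-c_0R}.
$$
The variables $\widetilde Y_iW_{i,l}$ are bounded by $\omega_l$, and two of them are independent when their units are more than $2R$ apart. Therefore
$$
\operatorname{Var}_p(\widehat\theta_l)^{1/2}\le\omega_l\Big(\sqrt{\Delta^{2R+1}/n}+2\sqrt M\,e^{-c_0R/2}\Big)\le C\omega_ln^{-\gamma}.
$$
Minkowski's inequality and $\gamma/4\ge\gamma^2$ now give (4).

*Continuation.* Let $\phi_l$ and $\widehat\phi_l$ be the Taylor coefficients at zero of $\mu\circ g$ and of $\sum_j\widehat\theta_j(g-p)^j$. By construction, $\widehat\mu_w=\sum_{l<m}\widehat\phi_lw^l$.

Since $|\zeta-p|<3$ on $\mathcal D$, Schwarz's lemma gives $|g(w)-p|\le r$ for $|w|\le r/3$. Cauchy's estimate on this disc yields, for $l<m$,
$$
|\widehat\phi_l-\phi_l|\le(3/r)^l\mathcal E\le n^{\gamma^2/2}\mathcal E.
$$
By Proposition 3.1, $|\mu\circ g|\le M$, so $|\phi_l|\le M$. The remainder $\mu(g(w))-\sum_{l<m}\phi_lw^l$ is thus bounded by $(m+1)M$ on the unit disc, and it vanishes to order $m$ at zero. By the maximum principle, it is at most $(m+1)M|w|^m$ in modulus. Hence
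$$
|\widehat\mu_w-\mu(g(w))|\le m\,n^{\gamma^2/2}\mathcal E+(m+1)M\,n^{-\alpha_0(1-|w|)}.
$$
The theorem follows from (4) and $\alpha_0\le\gamma^2/2$. ∎

### Tools for the minimax theorems

*Hyperbolic distance.* We normalize it so that the distance from $0$ to $w$ in the unit disc is $\log\frac{1+|w|}{1-|w|}$. In the disc with real diameter $(x_0,x_3)$, the distance between real points $x_1<x_2$ is
$$
\log\frac{(x_2-x_0)(x_3-x_1)}{(x_1-x_0)(x_3-x_2)}.\tag{5}
$$
Holomorphic maps do not increase this distance.

*Hidden outcomes.* Suppose a class contains both $0$ and $y$, and that under $y$ all observed outcomes vanish with probability at least $1/2$. On that event, any estimator takes the same value in the two models. Its two mean squared errors therefore sum to at least $\mu(q)^2/4$, where $\mu$ is the curve of $y$. Thus
$$
R_n(q)\ge|\mu(q)|/3.\tag{6}
$$

*Blocks.* Suppose $i$ is the root of a complete binary tree of depth $D+B$. Below each of the $J\triangleq2^D$ units at depth $D$, choose a descending path of $B$ further units, called a block. Let $s\triangleq JB$, and let $\bar z=\bar z_i$ be the treated fraction among these $s$ units. The blocks and the top of the tree form one connected set of size at most $s+2J$. A one-term expansion therefore gives
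$$
\|f(\bar z)\|_{i,t,c}\le e^{cs(1+2/B)}\,\mathbb E_t|f(\bar z)|.\tag{7}
$$
Exponentials have much cheaper expansions. The following bound is proved in Appendix B.

**Lemma A.1 (Subsampling bound).** *Let $\lambda=a+\mathrm i\xi$, let $k\in(0,s]$ be real, and let $\ell\in\{0,\dots,D\}$. Suppose that $\varepsilon\triangleq\max\{cB,\ \ell/B,\ \sqrt B\,|\lambda|/k\}\le1$. Then, for every $t\in[0,1]$ and an absolute constant $C$,*
$$
\log\big\|e^{\lambda(\bar z-t)}\big\|_{i,t,c}\le c\,2^{D-\ell+1}+ck+\frac{t(1-t)}2\Big(\frac{\xi^2}k+\frac{a^2-\xi^2}s\Big)+C\varepsilon\Big(ck+\frac{|\lambda|^2}k\Big).
$$

### Proof of Theorem 4.1

Write $\sigma^2\triangleq q_*(1-q_*)$ and $\mathrm{KL}_t\triangleq\mathrm{KL}(q_*\|t)$. For $t=q_*-d$, we have $\mathrm{KL}_t=(1+O(d))\,d^2/(2\sigma^2)$.

**Upper bounds.** Fix $0<\vartheta<\arctan\sqrt\rho$, and put $\kappa'\triangleq\pi/(2\vartheta)>\kappa$. For $\zeta=q_*-d+\mathrm iv$ with $|v|\le d\tan\vartheta$,
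$$
\log(|\zeta|+|1-\zeta|)=(1+O(d))\frac{v^2}{2\sigma^2},\qquad u(\zeta)=q_*-d+O(d^2).
$$
Since $\tan^2\vartheta<\rho$, the set $\mathcal D$ contains the sector $\{0<|q_*-\zeta|<d_1,\ |\arg(q_*-\zeta)|<\vartheta\}$ for some $d_1>0$.

Let $\Omega\subseteq\mathcal D$ be the union of this sector and a thin open rectangle around $[p,q_*-d_1/2]$, symmetric about the real axis. As a union of two intersecting convex sets, $\Omega$ is simply connected. Let $g$ be its Riemann map with $g(0)=p$ and $g'(0)>0$. By symmetry, $g$ has real coefficients.

The map $\zeta\mapsto(q_*-\zeta)^{\kappa'}$ sends the sector conformally onto a half-disc, which contains the disc with diameter $(0,d_1^{\kappa'})$. By (5) and the triangle inequality, the hyperbolic distance in $\Omega$ from $p$ to $q_*-d$ is at most $\kappa'\log(1/d)+C$ for small $d$. Hence $q_*-d=g(w)$ with $1-|w|\ge d^{\kappa'}/C$. By Theorem 3.2, the root mean squared error at $q_*-d$ is at most
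$$
C(\log n)\,n^{-d^{\kappa'}/C},
$$
with $C$ independent of $n$ and $d$. Thus $\alpha^-(q_*-d)\ge d^{\kappa'}/C$.

To estimate $\mu(q_*)$, use the estimator at $q_*-d_n$, where $d_n^{\kappa'}$ is a large multiple of $\log\log n/\log n$. By (3), its error is at most $C/\log n+Md_n^\beta$. Letting $\kappa'\downarrow\kappa$ proves both upper bounds.

**Lower bounds.** Fix $\rho'\in(\rho,1)$, put $\vartheta\triangleq\arctan\sqrt{\rho'}$, and fix $\kappa'\in(1,\pi/(2\vartheta))$. We may take $\kappa'$ arbitrarily close to $\kappa$. Constants below may depend on these choices and on the class, but not on $n$, $t$, $\lambda$ or the small parameter $\eta$ introduced in Step 2.

*Step 1: a mixture of exponentials.* Let $F(\zeta)\triangleq\exp(-(1+\zeta)^{\kappa'})$. On the sector $|\arg(1+\zeta)|\le\vartheta$, its modulus is at most $\exp(-|1+\zeta|^{\kappa'}\cos\kappa'\vartheta)$. For real $x\ge0$, Cauchy's formula therefore expresses $F(x)$ as an absolutely convergent integral of $F(\zeta)/(\zeta-x)$ over the two boundary rays.

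On the upper ray, put $\nu\triangleq\sin\vartheta+\mathrm i\cos\vartheta$, so that $\nu(1+\zeta)$ is purely imaginary. Then
$$
\frac1{x-\zeta}=\nu\int_0^\infty e^{-\tau\nu x}e^{\tau\nu\zeta}\,d\tau,\qquad|e^{\tau\nu\zeta}|=e^{-\tau\sin\vartheta}.
$$
On the lower ray, use $\bar\nu$. We obtain a finite complex measure $\mathfrak m$ such that
$$
F(x)=\int e^{-\lambda x}\,d\mathfrak m(\lambda)\qquad(x\ge0),\tag{8}
$$
and $\mathfrak m$ is carried by the rays $\{a+\mathrm i\xi:\ a=\sqrt{\rho'}\,|\xi|>0\}$.

*Step 2: the outcome profile.* Let $\eta>0$ be small, and put $B\triangleq\lceil1/\eta\rceil$. Choose $D$ so that $s=2^DB$ lies in $[s_0,2s_0]$, where $s_0\triangleq4(q_*-p)^{-2}\log n$. Set
$$
r\triangleq\eta^2s^{-1/\kappa'},\qquad
h(x)\triangleq\Big(F\big((q_*-x)_+/r\big)-F(\eta^2/r)\Big)_+,\qquad
\Lambda\triangleq\exp\big(s\,2^{-1/\sqrt\eta}\big).
$$
The function $h$ takes values in $[0,1]$, is nondecreasing and $(C/r)$-Lipschitz, and vanishes for $x\le q_*-\eta^2$. Also $F(\eta^2/r)\le e^{-s}$. We claim that, for all sufficiently small $\eta$,
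$$
\|h(\bar z)\|_{i,t,c(t)}\le C\Lambda\qquad\text{for every }t\in I.\tag{9}
$$
Write $d\triangleq q_*-t$ and $c\triangleq c(t)$, and drop the subscripts on the seminorm.

*Step 3: proof of (9) for $d>\eta$.* The difference $\mathrm{KL}_t-\mathrm{KL}(q_*-\eta^2\|t)$ is at most $C\eta^2d\le C\eta\,\mathrm{KL}_t$. Chernoff's bound therefore gives $\mathbb E_th(\bar z)\le\exp(-(1-C\eta)s\,\mathrm{KL}_t)$. Since $\rho(1+2\eta)\le1-C\eta$ for small $\eta$, (7) gives $\|h(\bar z)\|\le1$.

*Step 4: proof of (9) for $d\le\eta$.* Define
$$
a_*\triangleq s\log\frac{q_*(1-t)}{t(1-q_*)}=(1+O(\eta))\frac{sd}{\sigma^2},
\qquad\text{so that}\qquad
\mathbb E_te^{a_*(\bar z-q_*)}=e^{-s\,\mathrm{KL}_t}.\tag{10}
$$
For small $\eta$ we have $\rho(1+2\eta)\le\rho'$. Thus (7) shows that
$$
\mathbb E_t|f(\bar z)|\le e^{-\rho's\,\mathrm{KL}_t}\quad\Longrightarrow\quad\|f(\bar z)\|\le1.\tag{11}
$$

The function $h(\bar z)$ is the sum of $F((q_*-\bar z)/r)\mathbf 1\{\bar z\le q_*\}$, the term $F(0)\mathbf 1\{\bar z>q_*\}$, and a term bounded by $e^{-s}$. By (10) and (11), the last two have seminorm at most one. The rays in (8) are invariant under scaling, so it suffices to show that
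$$
E_\lambda\triangleq e^{\lambda(\bar z-q_*)}\mathbf 1\{\bar z\le q_*\}
$$
has seminorm at most $C\Lambda$ whenever $\lambda=a+\mathrm i\xi$ with $a=\sqrt{\rho'}\,|\xi|>0$.

If $a\ge\rho'a_*$, then $|E_\lambda|\le e^{\rho'a_*(\bar z-q_*)}$. Jensen's inequality, (10) and (11) give $\|E_\lambda\|\le1$.

If $a<\rho'a_*$, write
$$
E_\lambda=e^{-\lambda d}e^{\lambda(\bar z-t)}-e^{\lambda(\bar z-q_*)}\mathbf 1\{\bar z>q_*\}.
$$
The second term is bounded in modulus by $e^{a_*(\bar z-q_*)}$, so its seminorm is at most one. For the first, apply Lemma A.1 with
$$
k\triangleq\frac{sa}{\rho'a_*}=(1+O(\eta))\frac{a\sigma^2}{\rho'd},\qquad
\ell\triangleq\min\{D,\lceil\eta^{-1/2}\rceil\}.
$$
Here $k\le s$, $c=O(\eta^2)$ and $|\lambda|/k=O(d)$, so $\varepsilon=O(\sqrt\eta)$. Moreover $a^2\le\xi^2$, and
$$
ck=(1+O(\eta))\frac{\rho}{2\rho'}\,ad,\qquad
\frac{t(1-t)\xi^2}{2k}=(1+O(\eta))\frac{ad}2.
$$
Consequently,
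$$
\log\big\|e^{-\lambda d}e^{\lambda(\bar z-t)}\big\|\le c\,2^{D-\ell+1}+ad\Big(-\frac12+\frac{\rho}{2\rho'}+O(\sqrt\eta)\Big).
$$
The last parenthesis is negative for small $\eta$, because $\rho<\rho'$. The first term is at most $1+\log\Lambda$. This proves (9).

*Step 5: a hidden member of the class.* Put $y_i\triangleq C^{-1}r^\beta\Lambda^{-1}h(\bar z_i)$ at the roots supplied by the branching condition, and $y_i\triangleq0$ elsewhere. Coupling $\mathbb P_t$ and $\mathbb P_{q_*}$ monotonically gives
$$
|\mathbb E_{q_*}h(\bar z)-\mathbb E_th(\bar z)|\le\min\{1,Cd/r\}\le C(d/r)^\beta.
$$
Together with (9), this shows that $y$ belongs to the critical class if the constant in its definition is large enough. For $\eta^2\le(q_*-p)/2$, Hoeffding's inequality gives $\mathbb P_p(Y_i\ne0)\le n^{-2}$. So (6) applies, and
$$
R_n(q)\ge C^{-1}r^\beta\Lambda^{-1}\,\mathbb E_qh(\bar z).\tag{12}
$$

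*Step 6: the choice of $\eta$.* Fix $\delta\in(0,1/2)$. For both choices below and large $n$, we have $B\le s_0$ and $D+B\le\sqrt{\log n}$, so the blocks exist.

For $q=q_*$, take $\eta=(\log n)^{-\delta}$. Then $\Lambda\to1$. Also $\mathbb E_{q_*}h(\bar z)$ is bounded away from zero, because $\mathbb P_{q_*}(\bar z\ge q_*)\to1/2$. By (12),
$$
R_n(q_*)\ge C^{-1}(\log n)^{-\beta/\kappa'-2\beta\delta}.
$$

For $q=q_*-d_0$ with $d_0$ small and fixed, take $\eta=d_0^\delta$. Under $\mathbb P_q$, we have $\bar z\ge q_*-2d_0$ with probability tending to one. On this event, for large $n$,
$$
h(\bar z)\ge\exp\big(-(3d_0^{1-2\delta})^{\kappa'}s\big)-e^{-s}\ge\tfrac12\exp\big(-(3d_0^{1-2\delta})^{\kappa'}s\big).
$$
Since $s\le C\log n$, (12) gives
$$
\alpha^+(q_*-d_0)\le C\Big(d_0^{(1-2\delta)\kappa'}+2^{-d_0^{-\delta/2}}\Big).
$$
The second term is negligible as $d_0\downarrow0$. Letting $\delta\downarrow0$ and $\kappa'\uparrow\kappa$ completes the proof. ∎

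### Proof of Theorem 4.2

By exchanging the treatment labels, assume $q>p$. Put $\theta_t\triangleq2\arcsin\sqrt t$ and
$$
L\triangleq\theta_q-\theta_p=\int_p^q\frac{dx}{\sqrt{x(1-x)}}.
$$
The claimed limit is $\pi L/(2\sqrt2)$.

**Upper bound.** Let $h\triangleq\operatorname{arccosh}(e^c)=(1+o(1))\sqrt{2c}$ and $E\triangleq e^{\pi L/(2h)}$. Let $\chi$ be a real Möbius map from the unit disc onto the disc with diameter $(1/2,2E)$, with $\chi(0)=1$. Define
$$
g(w)\triangleq\sin^2\frac{\theta(w)}2,\qquad\theta(w)\triangleq\theta_p+\frac{2h}\pi\log\chi(w).
$$
Then $|\operatorname{Im}\theta|<h$ and $\theta_p-h<\operatorname{Re}\theta<\theta_q+h$. For $\zeta=\sin^2(\theta/2)$,
$$
|\zeta|+|1-\zeta|=\cosh(\operatorname{Im}\theta),\qquad
u(\zeta)=\frac12\Big(1-\frac{\cos(\operatorname{Re}\theta)}{\cosh(\operatorname{Im}\theta)}\Big).
$$
So $u(g(w))$ is within $O(h)$ of $[p,q]$, and $g$ maps into $\mathcal D$ for small $c$.

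We have $q=g(w)$ for $w=\chi^{-1}(E)$. By (5), $(1+|w|)/(1-|w|)=(2E-1)^2/E$, which implies $1-|w|\ge1/(2E)$. Theorem 3.2 gives $\alpha^-(q)\ge\alpha_0/(2E)$. Since $\log(1/\alpha_0)=O(\log(1/c))$,
$$
\limsup_{c\downarrow0}\sqrt c\,\log\frac1{\alpha^-(q)}\le\frac{\pi L}{2\sqrt2}.
$$

**Lower bound.** Fix $0<\delta<(q-p)/2$, and define
$$
v(x)\triangleq x(1-x)+\delta,\qquad
\Phi(x)\triangleq\int_{p+\delta}^x\frac{dx'}{\sqrt{v(x')}},\qquad
N\triangleq\frac{\pi}{2(1+\delta)^2\sqrt{2c}}.
$$
The function $\Phi$ is holomorphic on a neighborhood of $[0,1]$ that depends only on $\delta$. Below, $c$ is sufficiently small given $\delta$, and $n$ is sufficiently large given $c$. Take $B\triangleq\lceil c^{-5/6}\rceil$ and $\ell\triangleq\lceil c^{-2/3}\rceil$, and choose $s=2^DB$ between $\delta^{-2}\log n$ and $2\delta^{-2}\log n$. Put
$$
f(x)\triangleq\exp\big(-2cs\,e^{-N\Phi(x)}\big),\qquad\Lambda\triangleq\exp(s\,2^{-\ell}).
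$$
We claim that, with $C=C(c,\delta)$,
$$
\|f(\bar z)\mathbf 1\{\bar z>p+\delta\}\|_{i,t,c}\le Cs\Lambda\qquad\text{for every }t\in[0,1].\tag{13}
$$
The factor in (7) is at most $e^{2cs}$, and $f\le e^{-2cs}$ on $[0,p+\delta]$. Removing the indicator therefore changes the seminorm by at most one, so it suffices to bound $\|f(\bar z)\|$.

Fix $t$, and write
$$
U\triangleq\bar z-t,\qquad v\triangleq v(t),\qquad A\triangleq c^{1/3},\qquad b\triangleq(1+\delta)\sqrt{2cv},\qquad\Xi\triangleq s\sqrt{2c/v}.
$$

*Step 1: exponentials.* For $0<|\lambda|\le\Xi$, apply Lemma A.1 with $k=|\lambda|\sqrt{v/(2c)}\le s$. Then $\varepsilon\to0$ as $c\to0$, uniformly in $t$ and $\lambda$. Since $\xi^2/k+(a^2-\xi^2)/s\le|\lambda|^2/k$, the two middle terms of the lemma sum to at most $|\lambda|\sqrt{2cv}$. Hence
$$
\|e^{\lambda U}\|\le\Lambda e^{b|\lambda|}.\tag{14}
$$

*Step 2: approximation by exponentials.* Let $Q$ be the rectangle $|\operatorname{Re}\zeta|\le A$, $|\operatorname{Im}\zeta|\le b$. For small $c$, its perimeter is below $2\pi$ and $b\le A/2$. On $Q$, uniformly in $t$,
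$$
N\,|\operatorname{Im}\Phi(t+\zeta)|\le(1+o(1))\,Nb/\sqrt v\le\pi/2,
$$
so $|f(t+\zeta)|\le1$ there. On $\partial Q$, let $\nu$ be the complex conjugate of the outward unit normal, so that $\operatorname{Re}(\nu\zeta)\ge b$. Define
$$
\widetilde f(x)\triangleq\frac1{2\pi\mathrm i}\oint_{\partial Q}f(t+\zeta)\,\nu\int_0^\Xi e^{-\tau\nu\zeta}e^{\tau\nu x}\,d\tau\,d\zeta.
$$
By (14), $\|\widetilde f(U)\|\le\Xi\Lambda$. Also $|\widetilde f(x)|\le\Xi e^{\Xi|x|}$ for real $x$.

*Step 3: the remainder.* For real $|x|\le A/2$, we have $\operatorname{Re}(\nu(\zeta-x))\ge b$ on $\partial Q$. Evaluating the inner integral and using Cauchy's formula gives
$$
|f(t+x)-\widetilde f(x)|\le e^{-b\Xi}/b\le e^{-2cs}/b.
$$
Hoeffding's bounds give $\mathbb P_t(|U|>A/2)\le2e^{-sA^2/2}$ and $\mathbb E_te^{2\Xi|U|}\le2e^{cs/\delta}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_t\big[|f(\bar z)-\widetilde f(U)|\,\mathbf 1\{|U|>A/2\}\big]\le2(1+\Xi)e^{-sA^2/4+cs/(2\delta)}\le2(1+\Xi)e^{-2cs},
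$$
because $A^2/c\to\infty$. Thus (7) gives $\|f(\bar z)-\widetilde f(U)\|\le1/b+2(1+\Xi)$, which proves (13).

*Step 4: conclusion.* Put $y_i\triangleq(Cs\Lambda)^{-1}f(\bar z_i)\mathbf 1\{\bar z_i>p+\delta\}$ at the roots, and $y_i\triangleq0$ elsewhere. For large $C$, this belongs to $\mathcal Y([0,1],c,M)$. Hoeffding's inequality gives $\mathbb P_p(Y_i\ne0)\le n^{-2}$. Since $f$ is increasing and $\mathbb P_q(\bar z\ge q-\delta)\to1$, (6) gives $R_n(q)\ge f(q-\delta)/(Cs\Lambda)$. Therefore
$$
\alpha^+(q)\le2\delta^{-2}\big(2c\,e^{-N\Phi(q-\delta)}+2^{-\ell}\big).
$$
As $c\downarrow0$, we have $\ell/N\to\infty$, and so
$$
\liminf_{c\downarrow0}\sqrt c\,\log\frac1{\alpha^+(q)}\ge\frac{\pi\,\Phi(q-\delta)}{2\sqrt2\,(1+\delta)^2}.
$$
The right side tends to $\pi L/(2\sqrt2)$ as $\delta\downarrow0$. ∎

### Proof of Theorem 5.1

**Upper bounds.** Fix $t_0\in(0,p)$, let $t\in(t_0,q_*]$, and write $\mathrm{KL}_t\triangleq\mathrm{KL}(q_*\|t)$. Explore $T_i$ one unit at a time. The revealed treatments are independent $\mathrm{Bernoulli}(t)$ variables. Extend them independently after the exploration stops, and let $S_j$ be their partial sums. After $j$ steps, at most $2+bS_j$ units have been discovered. Hence
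$$
|T_i|\le N\triangleq\min\{j:\ 2+bS_j-j=0\}.
$$

The hitting time theorem [17] gives $\mathbb P_t(N=k)=(2/k)\,\mathbb P_t(S_k=q_*(k-2))$. For a sequence of length $k$ with $q_*(k-2)$ ones, the likelihood ratio of $t$ to $q_*$ is
$$
e^{-k\,\mathrm{KL}_t}\Big(\frac{q_*(1-t)}{t(1-q_*)}\Big)^{2q_*},\tag{15}
$$
and the second factor lies in $[1,C]$. Binomial point probabilities at $q_*$ are $O(k^{-1/2})$, so
$$
\mathbb P_t(N=k)\le Ck^{-3/2}e^{-k\,\mathrm{KL}_t}.\tag{16}
$$
Also $N<\infty$ almost surely, since the walk has nonpositive drift. By (1), $\|y_i\|_{i,t,\mathrm{KL}_t}\le C$ for $t<q_*$.

To verify (3), we bound the derivative by the stopped score, as is done for decision trees in [19]. Differentiating the expansion underlying (1) gives
$$
\frac{d}{dt}\mathbb E_t[y_i]=\frac{\mathbb E_t\big[y_i\,(S_{|T_i|}-t|T_i|)\big]}{t(1-t)}.
$$
Davis's inequality [18] bounds the expected maximum modulus of a martingale by a constant times the expected square root of its quadratic variation. Together with (16), it gives
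$$
|\mu'(t)|\le C\,\mathbb E_t\sqrt N\le C\sum_{k\ge1}k^{-1}e^{-k\,\mathrm{KL}_t}\le C\log\frac1{q_*-t}.
$$
So (3) holds for every $\beta<1$. For all $\rho,\beta<1$, the relay class is thus contained in a critical class with a suitable $M$. Theorem 3.2 gives $\alpha^-(q)>0$, since $t_0$ is arbitrary. The other upper bounds follow from Theorem 4.1 by letting $\rho,\beta\uparrow1$, so that $\kappa\downarrow2$.

**Lower bounds.** Let $H$ be the regular subnetwork in the statement, and let $s$ be a large multiple of $\log n$. Compare zero outcomes with $y_i=\mathbf 1\{|T_i|>s\}$ on this same $H$. By (16), $\mathbb P_p(Y_i\ne0)\le n^{-2}$, so (6) applies.

Up to a depth $h\asymp\log n$, the cascade has the same law as on the infinite $(b+1)$-regular tree. On that tree, a finite cascade with a treated root and $k$ units has exactly $q_*(k-2)$ treated units. At $q_*$, the hitting time theorem and Stirling's formula show that its size lies in $(s,2s]$ with probability at least $s^{-1/2}/C$. A critical branching process with finite variance reaches depth $h$ with probability $O(1/h)$ [20]. Hence the event
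$$
\{s<|T_i|\le2s,\ \text{and }T_i\text{ has depth less than }h\}
$$
has $\mathbb P_{q_*}$-probability at least $s^{-1/2}/C$. By (15) and (6),
$$
R_n(q)\ge C^{-1}s^{-1/2}e^{-2s\,\mathrm{KL}_q}\qquad(0<q\le q_*).
$$
This gives $\alpha^+(q_*-d)\le Cd^2$ for small $d$, and $R_n(q_*)\ge C^{-1}(\log n)^{-1/2}$.

If $q>q_*$, the branching process has mean offspring $bq>1$ and finite variance. With probability bounded away from zero, its generation at depth $h$ has size at least a constant times $(bq)^h$ [20]. This exceeds $s$ for large $n$. So $\mu(q)$ is bounded away from zero, and (6) proves the last claim. ∎

## Appendix B. A subsampling bound for exponentials

We prove Lemma A.1. The idea is to represent the exponential by reading a random fraction of the blocks. Long blocks make the cost of connecting the selected units to $i$ negligible.

Let $U_j$ be the mean of $z-t$ over block $j$. Put $X_j\triangleq e^{\lambda U_j/J}$ and $r\triangleq k/s\in(0,1]$. Then
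$$
e^{\lambda(\bar z-t)}=\prod_{j=1}^JX_j=\sum_{\mathcal A\subseteq[J]}(1-r)^{J-|\mathcal A|}\prod_{j\in\mathcal A}(X_j-1+r).
$$
The term indexed by $\mathcal A$ depends only on the blocks in $\mathcal A$. Join these blocks to the part of the tree at depth at most $D-\ell$. This gives a set in $\mathcal C_i$ of size at most $2^{D-\ell+1}+(B+\ell)|\mathcal A|$. Put $\Gamma\triangleq e^{c(B+\ell)}=1+(1+O(\varepsilon))cB$. By independence of the blocks,
$$
\big\|e^{\lambda(\bar z-t)}\big\|_{i,t,c}\le\exp\big(c\,2^{D-\ell+1}\big)\Big(1-r+\Gamma\,\mathbb E_t|X_1-1+r|\Big)^J.\tag{17}
$$

For every complex $w$,
$$
|1+w|\le1+\operatorname{Re}w+\tfrac12(\operatorname{Im}w)^2+C|w|^3.\tag{18}
$$
This follows from Taylor's theorem when $|w|\le1/2$, and from $|1+w|-1-\operatorname{Re}w\le2|w|$ otherwise.

Let $\theta\triangleq|\lambda|/(J\sqrt B)$, so that $\theta\le\varepsilon r\le1$ and $J\theta^2=|\lambda|^2/s$. The variable $\sqrt B\,U_1$ has mean zero and variance $t(1-t)$, and it is sub-Gaussian with an absolute constant. Expanding the exponential gives
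$$
\operatorname{Re}\mathbb E_t[X_1-1]=\frac{t(1-t)(a^2-\xi^2)}{2sJ}+O(\theta^3),\qquad
\mathbb E_t(\operatorname{Im}X_1)^2=\frac{t(1-t)\xi^2}{sJ}+O(\theta^3),
$$
and $\mathbb E_t|X_1-1|^3=O(\theta^3)$. Apply (18) with $w=(X_1-1)/r$. Since $J\theta^3/r^2\le\varepsilon|\lambda|^2/k$,
$$
J\big(\mathbb E_t|X_1-1+r|-r\big)\le\frac{t(1-t)}2\Big(\frac{\xi^2}k+\frac{a^2-\xi^2}s\Big)+C\varepsilon\frac{|\lambda|^2}k.\tag{19}
$$

The logarithm of the last factor in (17) is at most $J(\Gamma-1)r$ plus $\Gamma$ times the left side of (19). Here $J(\Gamma-1)r=(1+O(\varepsilon))ck$ and $\Gamma=1+O(\varepsilon)$, while the right side of (19) is $O(|\lambda|^2/k)$. Combining these bounds proves the lemma. ∎
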